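# Capacity of Small Correctors of Legacy AI Systems and Converse Separation Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A corrector of a legacy AI system has to tell $m$ erroneous states from a much larger number $M$ of correct ones. We ask how many errors can be singled out by $k$ threshold neurons in $\mathbb R^n$ followed by an arbitrary Boolean function. Counting dichotomies allows about $kn$ errors, whereas Baum's construction handles $n\lfloor k/2\rfloor$. We close this gap. For every set of $N$ points, the fraction of $m$-subsets that $k$ neurons can cut off decays as a power of $N$ as soon as $m>kn/2$, and this threshold is exact. For regular distributions the capacity is $(1+o(1))\,n\lfloor k/2\rfloor$ already for moderate samples, until $k$ comes close to $\log_2M$. For the ball and the normal distribution, with $n\ll m\le nM^{o(1)}$ and $n^{1+c}\le M\le 2^{(1-c)n}$, the least number of neurons is asymptotic to $\min\{2m/n,\log_2M\}$.

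## 1. Introduction

A *legacy* AI system, one that is already trained and in service, is often too expensive to retrain whenever it errs. Gorban, Burton, Romanenko and Tyukin [12] proposed to attach a *corrector* instead: a small cascade of threshold neurons that recognizes the erroneous states and ignores the others. Their justification is stochastic separation. Even in an exponentially large sample from a high-dimensional ball, one neuron cuts off any single point with high probability (see also [4]).

For several errors they introduced *$k$-neuron separability*, in which the outputs of $k$ neurons are combined by any Boolean function. They proved that disjoint weakly compact sets are $k$-neuron separable for some $k$ [12, Theorem 4], and left general estimates for small networks to future work.

The theory of a single error has since become precise. Optimal estimates for Fisher discriminants appear in [13, 15], and one-shot separation for all log-concave distributions in [14]. The power of a single neuron is also understood. The Upper Bound Theorem [19] and the sampling method of [9] limit it to $n/2$ random errors in a large data set. For Gaussian data the limit is of order $n/\ln(M/n)$ [3, 11]. A related count for pairs of hyperplanes is given in [1].

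For $k$ neurons, Baum [6] showed how to cut off $n\lfloor k/2\rfloor$ points from any set in general position. Matching lower bounds on $k$ were obtained for specially arranged points [6, 17]. For arbitrary points, the bounds we know of count dichotomies [2, 10, 20], and for rare errors they lose a factor of two. Moreover, special configurations can mislead here: on well-separated data, logarithmically many first-layer neurons suffice [21].

We prove that, for rare errors, *a neuron is worth $n/2$ errors and no more*, whatever is done with its output.

- For arbitrary data and sufficiently large $M$, the least $k$ lies with high probability between $\lceil 2m/n\rceil$ and $2\lceil m/n\rceil$. These numbers differ by at most one.
- For regular distributions, including all log-concave ones, Baum's count is asymptotically optimal for much smaller $M$. For the ball this persists up to $k=\log_2M-O(\ln\ln M)$, and that range is optimal.
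- Beyond that range, each further error costs about $\log_2(M/m)$ bits in the description of the Boolean function.

The lower bounds are the contribution of this work. The matching constructions are known or elementary.

Section 2 poses the question, and Section 3 proves the two converse theorems. Section 4 applies them to standard distributions and shows that they are attained. Section 5 gives examples, and Section 6 lists what remains open.

## Notation

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $\operatorname{conv}$ is the convex hull.
- Data sets are indexed families, so points may repeat.
- Points are in *general position* if any $n+1$ or fewer of them are affinely independent.
- A *neuron* is an affine functional $l(x)=\langle w,x\rangle+b$ with $\|w\|=1$.
- Given neurons $l_1,\dots,l_k$, the *cell* of a pattern $\sigma\in\{-1,1\}^k$ is $W_\sigma=\{x:\sigma_jl_j(x)>0\text{ for all }j\}$.
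- For a set $\Sigma$ of patterns, $W_\Sigma=\bigcup_{\sigma\in\Sigma}W_\sigma$.

## 2. Problem Formulation

Let $X=\{x_1,\dots,x_m\}\subset\mathbb R^n$ be the states in which the legacy system errs, and let $Y$ consist of $M\ge1$ states in which it is correct. Put $N=m+M$.

**Definition 1.** The set $X$ is *$k$-neuron separable* from $Y$ if there are neurons $l_1,\dots,l_k$ with no zeros in $X\cup Y$, and a *rule* $\Sigma\subset\{-1,1\}^k$, such that
$$X\subset W_\Sigma,\qquad Y\cap W_\Sigma=\emptyset .$$
The least such $k$ is denoted by $K(X,Y)$.

For finite sets this is Definition 2 of [12], since thresholds can be moved off the data. It covers every network, of any depth, that reads its input only through $k$ threshold neurons.

We consider two models.

1. *Arbitrary data.* A family $S$ of $N$ points is given, $X$ is a uniformly random $m$-element subfamily, and $Y=S\setminus X$.
2. *Random data.* All points of $X$ and $Y$ are drawn independently from a distribution $\mu$.

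By exchangeability, a bound valid for all $S$ in the first model is valid for all $\mu$ in the second.

One neuron produces at most $2N^n$ dichotomies of $S$ [10]. A separable $m$-set is determined by $k$ dichotomies and $m$ patterns, so there are at most $(2N^n)^k2^{km}$ such sets. As $N\to\infty$, this is $o\big(\binom Nm\big)$ exactly when $m>kn$. Our question is what happens for $m$ between $kn/2$ and $kn$, and how large $M$ must be for the answer to apply.

## 3. Mathematical Background

### 3.1. Separation of several points by slabs

**Proposition 1** (Baum [6]). *If $X\cup Y$ is in general position, then $K(X,Y)\le2\lceil m/n\rceil$.*

*Proof.* Divide $X$ into $\lceil m/n\rceil$ parts of at most $n$ points. Each part lies on a hyperplane containing no other data point. Enclose this hyperplane in a thin slab bounded by two neurons, and accept the union of the slabs. $\square$

### 3.2. Separation in arbitrary finite sets

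**Theorem 1.** *Let $S$ be any family of $N$ points in $\mathbb R^n$, and let $X$ be a uniformly random $m$-element subfamily. If $kn<2m$, then*
$$P\big(X\text{ is $k$-neuron separable from }S\setminus X\big)\le(4m)^{2n+2}\,N^{-\frac1{2(n+1)(n+3)}}. \tag{1}$$

*Proof of Theorem 1.* Strict inequalities survive small perturbations, so we may assume that $S$ is in general position. Put $\lambda=N^{1/(2(n+1)(n+3))}$. We may assume $\lambda>(4m)^{2n+2}$, since otherwise (1) is trivial. Then $g=\lceil\lambda\rceil$ satisfies $n<g\le2\lambda$.

We hide each error in a group of $g$ points which hyperplanes rarely meet. To isolate the error, the corrector must either cut its group twice or cut off exactly one prescribed point. We shall see that the second option costs as much as the first.

The groups come from a fractional version of the low crossing number method of Chazelle and Welzl [8].

**Lemma 1.** *There is an exchangeable random sequence $y_1,\dots,y_g$, with each term uniform on $S$, such that for every hyperplane $H$ the event*
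$$E_H=\{\text{two terms coincide, or }H\text{ meets }\operatorname{conv}\{y_1,\dots,y_g\}\}$$
*has probability at most $\eta=2^{n+2}g^2N^{-1/(2n+2)}$.*

*Proof of Lemma 1.* Exchangeable laws with uniform marginals form a compact convex set, and there are only finitely many different events $E_H$. By the minimax theorem, it suffices to fix a finitely supported distribution $\pi$ of hyperplanes and find a law for which $P(E_H)\le\eta$ on average over $H\sim\pi$.

For each $H$ choose a parallel copy $H'$ that avoids $S$ and leaves the points of $S\setminus H$ on their sides. Let $d(y,y')$ be the $\pi$-probability that $H'$ separates $y$ from $y'$.

Put $R=N^{1/(n+1)}$ and $t=\lfloor R\rfloor$. Draw $t$ independent hyperplanes $H'$. They form at most $(t+1)^n$ cells. Choose a cell with probability proportional to the number of points of $S$ in it, and draw $y_1,\dots,y_g$ independently and uniformly from those points. This sequence is exchangeable and has uniform marginals.

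We have $P(y_1=y_2)\le(t+1)^n/N$ and $P(y_i\in H)\le n/N$. A pair with $d(y,y')>3(\ln N)/t$ shares a cell with probability at most $N^{-3}$. Hence $\mathbb E\,d(y_1,y_i)\le3(\ln N)/t+1/N$. The average of $P(E_H)$ is therefore at most
$$\frac{g^2}2\,\frac{(t+1)^n}N+g\Big(\frac{n+1}N+\frac{3\ln N}t\Big)\le\frac{g^2}{2}\,\frac{2^n+7(n+1)}{\sqrt R}\le\eta .$$
Here we used $g\ge2$, $t\ge R/2$, $t+1\le2R$ and $\ln R\le\sqrt R$. $\square$

Take $m$ independent copies of this sequence. Let $G_i$ be the set of terms of the $i$-th copy, and let $x_i$ be its first term. Call the groups *generic* if each has $g$ elements and, for each $i$, no hyperplane through $n$ distinct points of $\bigcup_{j\ne i}G_j$ meets $\operatorname{conv}G_i$. This condition is a relative of the same-type property of Bárány and Valtr [5].

Conditioning on all groups but one and applying Lemma 1 gives
$$P(\text{the groups are not generic})\le m(mg)^n\eta\le\frac{(8m)^{n+1}}{\lambda}, \tag{2}$$
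because $g\le2\lambda$ and $N^{1/(2n+2)}=\lambda^{n+3}$. Generic groups are disjoint, since $g>n$. Given generic groups, the $x_i$ are independent and uniform on the sets $G_i$.

Say that a hyperplane *clips* $G_j$ if it strictly separates $x_j$ from $G_j\setminus\{x_j\}$.

**Lemma 2.** *Fix generic groups and disjoint index sets $I,J$ with $|I|+2|J|=n+1$. Put $r=|J|$. Consider the event that some hyperplane meets $\operatorname{conv}G_i$ for all $i\in I$ and clips $G_j$ for all $j\in J$. This event is impossible if $r=0$. Otherwise its conditional probability is at most $(64r)^r/g$.*

*Proof of Lemma 2.* Let $Q=\bigcup_{j\in J}G_j$ and $p=(p_i)_{i\in I}\in\prod_{i\in I}\operatorname{conv}G_i$. Consider the orientation determinant of any $n+1$ distinct members of the family $(p_i)_{i\in I}\cup Q$.

If all $p_i\in G_i$, this determinant is nonzero by general position. Replacing one $p_i$ by another point of $G_i$ preserves its sign, because the other $n$ points belong to other groups. The determinant is affine in each $p_i$ separately. Hence *it is nonzero, with constant sign, for all $p\in\prod_{i\in I}\operatorname{conv}G_i$.*

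For $r=0$ this says that the $n+1$ points $p_i$ never lie on a hyperplane.

Let $r\ge1$, and let $V_p$ be the space of affine functionals vanishing at all $p_i$. It has dimension $2r$, and evaluations at any $2r$ points of $Q$ are linearly independent on it. Call a ray in $V_p$ *basic* if its functionals vanish at $2r-1$ points of $Q$. Their values on $Q$ are proportional to orientation determinants. Therefore the collection of sign vectors of basic rays on $Q$ does not depend on $p$.

Fix signs $s_j\in\{-1,1\}$ for $j\in J$. Say that a functional $\varphi$ *violates* $y\in G_j$ if $s_j\varphi(y)<0$.

Suppose that the event occurs, with hyperplane $\{l=0\}$. Then $l\in V_p$ for some $p$. For one of the $2^r$ choices of signs, $l$ violates exactly the points $x_j$, $j\in J$. The cone
$$\{\varphi\in V_p:\ \varphi(y)\,l(y)\ge0\text{ for all }y\in Q\}$$
contains $l$ and contains no line, so it has an extreme ray. This ray is basic and has at most $r$ violations. The set $\{x_j:j\in J\}$ consists of these violations and some of the $2r-1$ zeros of the ray. Thus one sign vector accounts for at most $2^{2r-1}$ tuples $(x_j)_{j\in J}$.

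It remains to count the basic rays with at most $r$ violations, for one fixed $p$ and fixed signs. We use the argument of Clarkson and Shor [9]. Keep each point of $Q$ independently with probability $1/2$. Say that a basic ray *survives* if all its zeros and none of its violations are kept. Each ray being counted survives with probability at least $2^{1-3r}$.

If fewer than $2r$ points are kept, at most two rays survive. Otherwise the surviving rays are extreme rays of the pointed cone of functionals violating no kept point. They correspond to vertices of a polytope of dimension at most $2r-1$ with at most $rg$ facets. By the Upper Bound Theorem [19], a $D$-dimensional polytope with at most $F$ facets has at most $2F^{\lfloor D/2\rfloor}$ vertices. So at most $2(rg)^{r-1}$ rays survive in every case.

Taking expectations, there are at most $2^{3r}(rg)^{r-1}$ rays to count. Of the $g^r$ equally likely tuples $(x_j)_{j\in J}$, the event therefore holds for at most
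$$2^r\cdot2^{2r-1}\cdot2^{3r}(rg)^{r-1}\le(64r)^rg^{r-1}.\qquad\square$$

Now suppose that the groups are generic and that $k$ neurons separate $X=\{x_1,\dots,x_m\}$ from $S\setminus X$. Every point of $G_i\setminus\{x_i\}$ is separated from $x_i$ by one of the $k$ hyperplanes. Hence either two of them meet $\operatorname{conv}G_i$, or one of them clips $G_i$.

Give a hyperplane weight 2 for each group it clips, and weight 1 for each other group whose convex hull it meets. The total weight is at least $2m>kn$, so some hyperplane has weight at least $n+1$. We can lower its weight in unit steps, by treating a clipped group as merely met or by forgetting a met group. So the event of Lemma 2 occurs for some $I,J$ with $|I|+2|J|=n+1$.

There are at most $m^{n+1}$ such pairs $(I,J)$. Also $(64r)^r\le(8m)^{n+1}$, since $r\le m$ and $2r\le n+1$. Thus
$$P(\text{the groups are generic and }X\text{ is separable})\le\frac{(8m^2)^{n+1}}{\lambda}. \tag{3}$$

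Finally, the $x_i$ are independent and uniform on $S$. Conditioned on being distinct, they form a uniform $m$-subset, and
$$P(\text{separable}\mid\text{distinct})\le P(\text{separable or not distinct}).$$
Generic groups give distinct $x_i$. So the last probability is at most the sum of (2) and (3), which is at most $(4m)^{2n+2}/\lambda$. $\square$

Together with Proposition 1, this determines $K$ to within one neuron.

**Corollary 1.** *Let $\mu$ be any distribution giving measure zero to hyperplanes. Except with the probability on the right of (1),*
$$\lceil2m/n\rceil\le K(X,Y)\le2\lceil m/n\rceil .$$

**Remark 1.** Estimate (1) becomes informative when $\ln N$ is of order $n^3\ln(4m)$. This exceeds the exponential sample sizes considered in [12]. The next theorem reaches those sizes, and much smaller ones, under a regularity assumption.

### 3.3. Separation in random samples of moderate size

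**Definition 2.** Let $A\ge2$ and $0<\gamma\le1/2$. A distribution $\mu$ is *$(A,\gamma)$-regular* if, in some affine coordinates, there is a probability measure $\nu$ with $(1-\gamma)\nu\le\mu$ and the following properties.

- **(R1)** $\int\exp(\langle u,x\rangle^2/A^2)\,d\nu(x)\le2$ for every unit vector $u$.
- **(R2)** $\nu(U)\le A\,\mu(U+h)+e^{-s}$ for every Borel set $U$, every $s\ge1$ and every $\|h\|\le1/(As)$.

Section 4 shows that $A=2/\gamma$ serves for ellipsoids and normal distributions, and $A=108n/\gamma$ for all log-concave densities.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ with the following property. Let $X$ and $Y$ be drawn from an $(A,\varepsilon/10)$-regular distribution. Put $L=Ak\ln M$, and assume that $m\ge n$, $M\ge3$ and $M\ge mL^C$.*

*(a) Suppose that $2^k\le M/L^C$ and*
$$n\lfloor k/2\rfloor\le(1-\varepsilon)m .$$
*Then $X$ is $k$-neuron separable from $Y$ with probability at most $5e^{-\varepsilon n/30}$.*

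*(b) Suppose that a family of at most $2^\beta$ rules is fixed in advance, and that*
$$n\lfloor k/2\rfloor+\frac{\beta}{\log_2(M/m)}\le(1-\varepsilon)m .$$
*Then $X$ is $k$-neuron separable from $Y$ by a rule from this family with probability at most $5e^{-\varepsilon n/30}$.*

The idea is to round the neurons. A coarsely rounded corrector has too short a description to locate many random points precisely. Hence most errors must sit in cells whose measure rounding changes drastically. This requires two almost coincident hyperplanes, or three hyperplanes passing close to the error.

*Proof of Theorem 2.* Put
$$\alpha=\frac{\varepsilon}{10},\qquad q=6+\frac9\alpha,\qquad\rho=L^{-q},\qquad\theta=\frac{\rho}{L^3},\qquad\delta=\frac{\theta^2}8 .$$
Take $C\ge(6q+40)/\alpha$. Since $M\ge2^C$, we have $L\ge C$. By increasing $C$, we may thus assume that $L$ exceeds any given function of $\varepsilon$. In both parts, $kn\le3m$.

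*Step 1: tails, slabs and rounding.* Call a set $\{x:|\langle u,x\rangle|>L^2\}$ with $\|u\|=1$ a *tail*. By (R1), a tail has $\nu$-measure at most $2e^{-L^2}\le1/M$. Condition (R2) with $s=\ln M$ gives
$$\nu(U)\le A\mu(U+h)+1/M\qquad\text{for }\|h\|\le1/L. \tag{4}$$
For a neuron $l$, the slab $\{|l|\le r\}$ has at least $1/(3rL)$ disjoint translates by such vectors $h$. One of them has $\mu$-measure at most $3rL$. Hence
$$\nu\{|l|\le r\}\le L^3r\qquad\text{for }r\ge1/M. \tag{5}$$

For $0<\zeta<1/4$, fix a $\zeta/(2L^2)$-net of the unit sphere with at most $2n(1+4L^2/\zeta)^{n-1}$ points. Define the *$\zeta$-rounding* $\tilde l$ of a neuron $l=\langle w,\cdot\rangle+b$ as follows.

- If $|b|\le L^2+1$, replace $w$ by a nearest net point $\tilde w$, and $b$ by a nearest multiple $\tilde b$ of $\zeta$.
- Otherwise let $\tilde l$ be the constant $\operatorname{sign}b$.

There are at most $(L^3/\zeta)^n$ possible roundings. Write $[\,\cdot\,]$ for truncation to $[-1,1]$. Then
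$$\big|[l(x)]-[\tilde l(x)]\big|\le\zeta\quad\text{outside one tail}. \tag{6}$$
The direction of this tail is that of $w-\tilde w$ in the first case and of $w$ in the second. Here and below, a zero direction needs no tail.

*Step 2: four likely events.* Since $(1-\alpha)\nu\le\mu$, we can couple the errors with independent points $z_1,\dots,z_m\sim\nu$, independently in $i$, so that $P(x_i\ne z_i)\le\alpha$.

**(E1)** *We have $x_i=z_i$ for all but at most $2\alpha m$ indices.*

By Chernoff's bound, this fails with probability at most $e^{-\alpha m/3}$.

**(E2)** *Every tail contains at most $\alpha m/k$ of the $z_i$.*

For a fixed unit vector $u$, (R1) gives $P(\sum_i\langle u,z_i\rangle^2>4A^2m)\le2^me^{-4m}$. Apply this on a $1/2$-net with at most $5^n$ points. Except with probability $e^{-m}$, we obtain $\sum_i\langle u,z_i\rangle^2\le16A^2m$ for all unit $u$. A tail then contains at most $16A^2m/L^4\le\alpha m/k$ points.

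**(E3)** *For every neuron $l$, at most $n+5\alpha m/k$ of the $z_i$ satisfy $|l(z_i)|\le\rho$.*

Put $t=\lceil(1+\alpha)n+\alpha m/k\rceil$. By (5), the probability that some $\rho$-rounding has $t$ points in $\{|\tilde l|\le2\rho\}$ is at most
$$\Big(\frac{L^3}\rho\Big)^n\Big(\frac{2e\rho L^3m}{t}\Big)^t\le L^{(q+3)n-(q-6)t}\le L^{-9m/k}\le e^{-n}.$$
Otherwise (6) and (E2) bound the count by $t-1+\alpha m/k\le n+5\alpha m/k$.

In part (a), a separating rule can be reduced to the patterns of the errors. So in that part call a rule *admissible* if it has between 1 and $m$ patterns. In part (b), call it admissible if it belongs to the given family. There are at most $2^{km}$ admissible rules in (a), and at most $2^\beta\le M^m$ in (b).

**(E4)** *For all neurons and all admissible rules, $Y\cap W_\Sigma=\emptyset$ implies $\mu(W_\Sigma)\le mL^2/M$.*

We use the $\varepsilon$-net theorem [7]. Suppose that a class of sets has at most $\Pi$ traces on any $2M$ points, and that $pM\ge8$. Then an i.i.d. sample of size $M$ misses some member of measure greater than $p$ with probability at most $2\Pi\,2^{-pM/2}$. Our class is semialgebraic, so the measurability condition of that theorem holds.

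A trace of $W_\Sigma$ is determined by $\Sigma$ and the traces of $2k$ open half-spaces. Hence
$$\log_2\Pi\le2k(n+1)\log_2(2M+1)+km+m\log_2M=O(mL).$$
With $p=mL^2/M$, the failure probability is at most $e^{-m}$.

*Step 3: pinched points.* Let $l_1,\dots,l_k$ be any neurons, and let $\tilde l_1,\dots,\tilde l_k$ be their $\delta$-roundings. Say that $x$ is *near* $j$ if $|\tilde l_j(x)|\le\theta$. Distinct indices $j,j'$ with nonconstant roundings are *twins* if, for one choice of sign,
$$\|\tilde w_j\pm\tilde w_{j'}\|\le\theta\quad\text{and}\quad|\tilde b_j\pm\tilde b_{j'}|\le2\theta L^2 .$$
A point is *pinched* if it is near both members of a pair of twins, or near three different indices.

**Lemma 3.** *On (E2) and (E3), at most $n\lfloor k/2\rfloor+3\alpha m$ of the $z_i$ are pinched.*

*Proof of Lemma 3.* Put $n'=n+6\alpha m/k$. Let $j,j'$ be twins. Outside one tail, a point near either of them satisfies $|\tilde l_j|\le\theta+3\theta L^2\le\rho$. So at most $n'$ of the $z_i$ are near a member of this pair.

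Choose a maximal family of disjoint pairs of twins. Let it have $a$ pairs, and put $r=k-2a$. The pairs account for at most $an'$ points. Every other pinched point is near three of the $r$ unpaired indices. There are no such points if $r\le2$. If $r\ge3$, (E3) bounds their number by $rn'/3\le\lfloor r/2\rfloor n'$. The total is at most $\lfloor k/2\rfloor n'$. $\square$

Let $D_\sigma$ be the set of points $x$ that are not pinched and satisfy $\sigma_j\tilde l_j(x)\ge-\delta$ for all $j$. Put $D_\Sigma=\bigcup_{\sigma\in\Sigma}D_\sigma$. These sets depend on the neurons only through their roundings.

**Lemma 4.** *For every set $\Sigma$ of patterns,*
$$\nu(D_\Sigma)\le L^3\big(\mu(W_\Sigma)+1/M\big).$$

*Proof of Lemma 4.* Discard the $k$ tails in (6), and the tails in the directions $\tilde w_j\pm\tilde w_{j'}$, $j<j'$. This removes at most $k^2$ tails. Let $x\in D_\sigma$ be a remaining point. We construct a short vector $h$ with $x+h\in W_\sigma$.

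Suppose first that $x$ is near two indices $j\ne j'$. If $\|\tilde w_j\pm\tilde w_{j'}\|\le\theta$ for some sign, then for the same sign
$$|\tilde b_j\pm\tilde b_{j'}|\le2\theta+\theta L^2\le2\theta L^2 ,$$
and $x$ would be pinched. Hence $v=\sigma_j\tilde w_j+\sigma_{j'}\tilde w_{j'}$ has norm greater than $\theta$. Put $h=6\delta v/\|v\|^2$. Then
$$\sigma_j\langle\tilde w_j,h\rangle=\sigma_{j'}\langle\tilde w_{j'},h\rangle=3\delta,\qquad\|h\|<3\theta/4 .$$
If $x$ is near only one index $j$, use the same formula with $j'=j$. If it is near none, put $h=0$.

For an index $i$ that $x$ is near, (6) gives $\sigma_il_i(x)\ge-2\delta$, while
$$\sigma_i\langle w_i,h\rangle\ge3\delta-\|w_i-\tilde w_i\|\,\|h\|>2\delta .$$
For any other index, $\sigma_i\tilde l_i(x)>\theta$, so $\sigma_il_i(x)>\theta-\delta>\|h\|$. In both cases $\sigma_il_i(x+h)>0$, as required.

Over all $x$ and $\sigma$, at most $2k^2+1$ different vectors $h$ occur. Thus $D_\Sigma$ is covered by $k^2$ tails and at most $3k^2$ translates $W_\Sigma-h$. By (4),
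$$\nu(D_\Sigma)\le k^2/M+3k^2\big(A\mu(W_\Sigma)+1/M\big),$$
which implies the claim. $\square$

*Step 4: points that are not pinched.* The number of $k$-tuples of $\delta$-roundings is at most
$$(L^3/\delta)^{kn}\le L^{(6q+30)m}.$$
We define a family $\mathcal U$ of sets, independent of the sample. On (E4), the set $D_\Sigma$ of every separating corrector with an admissible rule will lie inside a member of $\mathcal U$.

In part (b), let $\mathcal U$ consist of all sets $D_\Sigma$, over all tuples of roundings and admissible rules, whose $\nu$-measure is at most $p=mL^6/M$. The required property follows from (E4) and Lemma 4. Put $t=\alpha m+\beta/\log_2(M/m)$, so that $t\le m$. The probability that some member of $\mathcal U$ contains at least $t$ of the $z_i$ is at most
$$|\mathcal U|\,2^mp^t\le L^{(6q+37)m}\,2^\beta(m/M)^t\le L^{(6q+37-C\alpha)m}\le e^{-m}.$$

In part (a) there are too many rules to list, so we accept all small cells at once. For a tuple of roundings, put
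$$\Sigma_0=\{\sigma\in\{-1,1\}^k:\ \nu(D_\sigma)\le L^7/M\}.$$
Let $\mathcal U$ consist of all sets $D_{\Sigma_0\cup\Sigma_1}$ with $|\Sigma_1|\le m/L$ whose $\nu$-measure is at most $p=L^{8-C}$. For each tuple of roundings there are at most $(2^k+1)^{m/L}\le2^m$ choices of $\Sigma_1$.

Given a separating corrector with an admissible rule $\Sigma$, take
$$\Sigma_1=\{\sigma\in\Sigma:\ \mu(W_\sigma)>L^3/M\}.$$
The cells are disjoint, so (E4) gives $|\Sigma_1|\le m/L$. Lemma 4 shows that $\Sigma\setminus\Sigma_1\subset\Sigma_0$ and that
$$\nu(D_{\Sigma_0\cup\Sigma_1})\le2^kL^7/M+mL^6/M\le L^{8-C}.$$
So $\mathcal U$ has the required property. Put $t=\alpha m$. The probability that some member of $\mathcal U$ contains at least $t$ of the $z_i$ is at most
$$|\mathcal U|\,2^mp^t\le L^{(6q+39-C\alpha)m}\le e^{-m}.$$

*Step 5: counting the errors.* The five failure probabilities sum to at most $5e^{-\varepsilon n/30}$. Suppose that none of these failures occurs and that a separating corrector exists.

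Consider an error with $x_i=z_i$ that lies outside the $k$ tails of (6) and is not pinched. It belongs to $W_\Sigma$, so by (6) it belongs to $D_\Sigma$. Thus (E1), (E2), Lemma 3 and Step 4 give
$$m\le2\alpha m+\alpha m+\big(n\lfloor k/2\rfloor+3\alpha m\big)+t\le(1-\varepsilon)m+7\alpha m<m .$$
This is a contradiction. $\square$

**Remark 2.** In the second model, both theorems also bound false alarms on unseen data, even when $\mu$ is known. If $X\subset W_\Sigma$ and $\mu(W_\Sigma)\le1/(2M)$, an independent sample $Y$ misses $W_\Sigma$ with probability at least $1/2$. So, for $\mu$ with a density, the probability that such a corrector exists is at most twice the bound of the corresponding theorem.

## 4. Discussion

### 4.1. Equidistribution in an ellipsoid and normal distributions

**Proposition 2.** *For $n\ge2$, the equidistribution in an ellipsoid and every nondegenerate normal distribution are $(2/\gamma,\gamma)$-regular.*

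*Proof.* After an affine change of coordinates, $\mu$ is either standard normal or uniform in the ball of radius $\sqrt n$. In the first case take $\nu=\mu$. In the second take $\nu$ uniform in the ball of radius $\sqrt{n-2\gamma}$, whose relative volume is $(1-2\gamma/n)^{n/2}\ge1-\gamma$.

In both cases $\langle u,x\rangle$ is symmetric under $\nu$, and its even moments do not exceed those of a standard normal variable. This gives (R1), and also $\nu\{\langle u,x\rangle>\sqrt{2s}\}\le e^{-s}$.

Let $0<\|h\|\le1/(As)$ and take $u=h/\|h\|$. Outside this exceptional set,
$$\|x+h\|^2-\|x\|^2\le4/A=2\gamma .$$
The normal density therefore drops by a factor of at most $e^\gamma$. In the case of the ball, $x+h$ remains in the support of $\mu$. This gives (R2). $\square$

### 4.2. Equidistribution in a cube and other log-concave distributions

**Proposition 3.** *Every distribution with a log-concave density is $(108n/\gamma,\gamma)$-regular.*

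*Proof.* Choose coordinates with zero mean and identity covariance. By [18, Theorem 5.14], the density $f$ then satisfies $f(v)\ge e^{-5n}\sup f$ for $\|v\|\le1/9$.

Put $\tau=\gamma/(12n)$. For $\|h\|\le\tau/9$ and all $y$, log-concavity gives
$$f\big((1-\tau)y+h\big)\ge f(y)^{1-\tau}f(h/\tau)^\tau\ge e^{-5n\tau}f(y).$$
Let $\nu$ be the law of $(1-\tau)\xi$, where $\xi\sim\mu$ is conditioned on $\|\xi\|^2\le2n/\gamma$. This event has probability at least $1-\gamma/2$. Hence, for $\|h\|\le\tau/9=1/A$,
$$\mu(U+h)\ge(1-\gamma/2)(1-\tau)^ne^{-5n\tau}\,\nu(U)\ge(1-\gamma)\,\nu(U).$$
This proves (R2) and, at $h=0$, the inequality $(1-\gamma)\nu\le\mu$. The bound on $\|\xi\|$ gives (R1). $\square$

### 4.3. Non-iterative correctors that attain the bounds

With more than $\log_2M$ neurons, a corrector can simply tabulate the patterns of the errors. Using the first layer as a binary code is the idea of [21], and treating the remaining collisions separately is as in [16].

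**Proposition 4.** *Let $\mu$ be the equidistribution in an ellipsoid or a cube, or a nondegenerate normal distribution. For $k_0\le n$,*
$$P\big(K(X,Y)>k_0+2\big)\le\frac{mM}{n\,2^{k_0}} .$$

*Proof.* In suitable coordinates, the signs of the first $k_0$ coordinates are independent and fair. The expected number of errors sharing their pattern with a point of $Y$ is at most $mM2^{-k_0}$. By Markov's inequality, there are at most $n$ such errors except with the stated probability. Put them in one slab, and accept the patterns of all the other errors. $\square$

**Corollary 2.** *Fix $c\in(0,1)$, and let $n\to\infty$ with*
$$n^{1+c}\le M\le2^{(1-c)n},\qquad m\ge n,\qquad\ln(m/n)=o(\ln M).$$
*Let $\mu$ be the equidistribution in an ellipsoid or a nondegenerate normal distribution.*

1. *If $m/n$ tends to a finite non-integer limit, then $P\big(K(X,Y)=2\lceil m/n\rceil\big)\to1$.*
2. *If $m/n\to\infty$, then in probability*
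$$\frac{K(X,Y)}{\min\{2m/n,\ \log_2M\}}\to1. \tag{7}$$

*If in addition $\ln M/\ln n\to\infty$, both statements hold for the cube. In that case the first statement and the lower bound in the second hold for all log-concave densities.*

*Proof.* The upper bounds follow from Proposition 1 and from Proposition 4 with $k_0=\lceil\log_2(mM/n)+\sqrt{\ln M}\rceil$.

For the lower bounds, fix $\varepsilon$ and let $k\le\log_2M$. Propositions 2 and 3 give $\ln L=o(\ln M)$, while $M/m\ge M^{c/(1+c)-o(1)}$. So $M\ge mL^C$ for large $n$.

For the first statement, apply Theorem 2(a) with $k=2\lceil m/n\rceil-1$ and sufficiently small $\varepsilon$. For the second, apply it with $k=\lfloor(1-\varepsilon)\min\{2m/n,\log_2M\}\rfloor$. $\square$

Formula (7) says that, to first order, no corrector uses fewer neurons than the better of the two elementary ones. In particular, mixing slabs with a table gains nothing.

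**Remark 3.** For the ball, Theorem 2(a) applies up to $k=\log_2M-O_\varepsilon(\ln\ln M)$. This cannot be extended by more than $O_\varepsilon(\ln\ln M)$. Indeed, take $m=n\lceil\log_2M\rceil$, with $M$ as in Corollary 2. By Proposition 4, $\log_2M+O(\ln\ln M)$ neurons suffice, although then $n\lfloor k/2\rfloor\sim m/2$.

**Remark 4.** Both coefficients in Theorem 2(b) are optimal for the distributions of Proposition 4. Let $n\to\infty$ with $m\ge n$, $M\le2^{(1-c)n}$, $\ln m=o(\ln M)$ and $\ln M=o(k)$.

Use $k_0=\lceil\log_2(m^2M)\rceil$ coordinate neurons. With probability at least $1-1/m$, no error shares its pattern with a point of $Y$. Tabulate $\lfloor\beta/k_0\rfloor$ errors and spend the other neurons on slabs. This uses a family of at most $2^\beta$ rules and accommodates
$$n\Big\lfloor\frac{k-k_0}2\Big\rfloor+\Big\lfloor\frac\beta{k_0}\Big\rfloor=(1-o(1))\Big(\frac{kn}2+\frac\beta{\log_2(M/m)}\Big)$$
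errors.

## 5. Examples

### 5.1. Data on the moment curve

Let $S$ consist of distinct points on the curve $(t,t^2,\dots,t^n)$. Along the curve, the indicator of an $m$-subset changes at most $2m$ times. A neuron restricts to a polynomial of degree at most $n$, and so can make any $n$ prescribed sign changes. The parity of $\lceil2m/n\rceil$ neurons therefore separates every $m$-subset.

Thus the condition $kn<2m$ in Theorem 1 is exact for all $k$ and $n$. For odd $k$, the stronger bound $n\lfloor k/2\rfloor$ of Theorem 2 does not extend to arbitrary data.

### 5.2. Two and three neurons

Two neurons correct any $n$ errors in general position. By Theorem 1, they almost never correct $n+1$ random errors in a sufficiently large data set, however that set is arranged.

A third neuron raises the capacity to $\lfloor3n/2\rfloor$ on the moment curve. In the ball with $M\ge n^{1+c}$, Theorem 2 shows that it adds only $o(n)$.

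### 5.3. Networks with one hidden layer

If the output unit is itself a threshold neuron, there are at most $2^{k^2+1}$ rules [10]. Baum's corrector has this form, since a point lies in some slab exactly when more than half of the neurons fire.

Take a log-concave density, and let $n\to\infty$ with $n\ll m\ll n^2\ln M$ and $\ln m=o(\ln M)$. For $k\le2m/n$, the term $\beta/\log_2(M/m)$ is $o(m)$. Theorem 2(b) then shows that the least hidden width is $(2+o(1))\,m/n$, even when this greatly exceeds $\log_2M$.

### 5.4. Frequent errors

Let $m=M=\lfloor0.9n\rfloor$, with the points in general position. By Cover's formula [10], all but an exponentially small fraction of dichotomies are linearly separable. The same then holds for balanced dichotomies. One neuron thus corrects about $0.9n$ errors, so the rarity of errors is essential in our results.

## 6. Conclusion

The existence theorem for $k$-neuron separation in [12] has a sharp quantitative counterpart for rare random errors. In any sufficiently large data set, $k$ neurons single out at most $kn/2$ of them, which is half of what counting dichotomies allows. For the distributions studied in [12], the best small corrector is, to first order, either a union of slabs or a table. Both are built without iterative training.

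The following questions are not settled here.

- Does the bound $(1+o(1))\,kn/2$ hold for arbitrary data when $N$ is only exponential in $n$ and $k=o(\ln N)$? We have proved it at such sizes only for regular distributions.
- What is the best exponent in (1)? For $k=1$ and fixed $n,m$, the number of separable $m$-subsets is $O(N^{\lfloor n/2\rfloor})$ [9]. Is it at most $N^{\lfloor kn/2\rfloor+o(1)}$ for every fixed $k$?
- What replaces (7) when the corrector must also accept a neighbourhood of each error?

## References

[1] B. Aronov, J. Matoušek, M. Sharir. On the sum of squares of cell complexities in hyperplane arrangements. *J. Combin. Theory Ser. A*, 65:311–321, 1994.

[2] P. Baldi, R. Vershynin. The capacity of feedforward neural networks. *Neural Networks*, 116:288–311, 2019.

[3] P. Baldi, R. Vershynin. A theory of capacity and sparse neural encoding. arXiv:2102.10148, 2021.

[4] I. Bárány, Z. Füredi. On the shape of the convex hull of random points. *Probab. Theory Related Fields*, 77:231–240, 1988.

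[5] I. Bárány, P. Valtr. A positive fraction Erdős–Szekeres theorem. *Discrete Comput. Geom.*, 19:335–342, 1998.

[6] E. B. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 4:193–215, 1988.

[7] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36:929–965, 1989.

[8] B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 4:467–489, 1989.

[9] K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.

[10] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14:326–334, 1965.

[11] D. L. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 22:1–53, 2009.

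[12] A. N. Gorban, R. Burton, I. Romanenko, I. Yu. Tyukin. One-trial correction of legacy AI systems and stochastic separation theorems. *Information Sciences*, 484:237–254, 2019. arXiv:1610.00494.

[13] A. N. Gorban, A. Golubkov, B. Grechuk, E. M. Mirkes, I. Yu. Tyukin. Correction of AI systems by linear discriminants: probabilistic foundations. *Information Sciences*, 466:303–322, 2018.

[14] B. Grechuk, A. N. Gorban, E. Mirkes, I. Yu. Tyukin. One-shot separation theorems. arXiv:2612.31976, 2026.

[15] B. Grechuk, A. N. Gorban, I. Yu. Tyukin. General stochastic separation theorems with optimal bounds. *Neural Networks*, 138:33–56, 2021.

[16] S. Har-Peled, M. Jones. On separating points by lines. arXiv:1706.02004, 2017.

[17] A. Kowalczyk. Counting function theorem for multi-layer networks. In *Advances in Neural Information Processing Systems 6*, 1994.

[18] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.

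[19] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.

[20] G. J. Mitchison, R. M. Durbin. Bounds on the learning capacity of some multi-layer networks. *Biological Cybernetics*, 60:345–356, 1989.

[21] S. Rajput, K. Sreenivasan, D. Papailiopoulos, A. Karbasi. An exponential improvement on the memorization capacity of deep threshold networks. arXiv:2106.07724, 2021.
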